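# Plug-and-Play Model Predictive Control of linear systems with unannounced couplings: a logarithmic margin is sufficient and, in the worst case, necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of controllable discrete-time linear subsystems with polytopic constraints and exactly measured local states. Riverso, Farina and Ferrari-Trecate proved that decentralized tube MPC stabilizes such a network within its constraints if each subsystem knows its incoming couplings and these pass a linear programming test. We extend their theorem to couplings that are never announced to the controller and may change during operation. Announced couplings must pass the same test as before. The unannounced remainder, in which removed links count with a fading weight, must pass it after multiplication by a factor $O(\varepsilon^{-2}\log(gC))$. Here $g$ is the number of local constraints, $C$ is a local deadbeat gain, and $\varepsilon$ measures the constraint slack kept in reserve. If the coupling is only known to be bounded by a mixture of $K$ listed sets that pass the test, a factor $(1+o(1))\ln K$ suffices. In the worst case, no deterministic controller improves the order of the first factor for fixed $\varepsilon$, or the leading constant of the second. Linear controllers, and designs based on one invariant set, can need a factor of order $K$.

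## 1 Introduction

In a large interconnected plant, units are connected, removed and replaced throughout its life. Plug-and-play (PnP) design aims to keep the consequences of these changes local. This is particularly demanding under hard constraints, because a controller cannot afford a large transient while it discovers a new neighbor.

Riverso, Farina and Ferrari-Trecate [1], building on [2, 3], gave a PnP design based on Model Predictive Control (MPC). Each subsystem collects the coupling matrices and state constraints of its predecessors, that is, of the subsystems acting on it. It then solves a Linear Program (LP). Theorem 1 of [1] states that, if all these LPs are feasible, the network is asymptotically stable and respects its constraints. Plugging in is an off-line operation, and it requires a new design for every successor of the new unit.

Later schemes handle on-line requests through redesign or contract checks [4, 5, 6], or treat a given finite family of topologies under dwell-time restrictions [7]. Plugging in without a request is achieved in [8] for agents with decoupled dynamics. Unknown couplings with known norm bounds are treated in [9], where the goal is stability without hard constraints. The learning-based tubes of [10] start from a known outer disturbance set and give probabilistic guarantees. Competitive analysis has been applied to quadratic costs under limited model information [11], and to bounding the number of mistakes of an adaptive controller [12]. To our knowledge, the available designs that never violate constraints under dynamic coupling either are told the coupling, or guard against a set containing all couplings considered possible.

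We advance Theorem 1 of [1] in three directions. First, with the same design information and the same test on announced couplings, our controller also tolerates unannounced couplings of any shape, provided they pass that test with a logarithmic margin. The loss in the region of attraction vanishes as the reserve $\varepsilon$ tends to zero. Second, for a list of $K$ possible coupling sets, the margin is $(1+o(1))\ln K$. Guarding against the whole list with one invariant set can cost a factor $K$. Third, we prove that both logarithms are unavoidable in the worst case. Our controllers use no communication, and successors are never redesigned.

The method treats each measured coupling term as a job that must be distributed over the available constraint capacity. We borrow several ideas from online algorithms: entropic projections for covering [13], a floor on the weights [14], greedy minimization of $p$-th powers of loads [15], time slots regarded as machines [16], and the adversaries of [17, 18, 19]. Splitting a state among invariant sets goes back to interpolation-based control [20], and superposing disturbance responses is used in [21]. Our contribution is to turn these tools into feedback laws that need no knowledge of the signal scale and have fading memory, and to derive the network theorem and its converse.

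Section 2 introduces the model and the controller structure. Section 3 contains the local designs and the main theorem. Section 4 discusses PnP operations, Section 5 gives the worst-case examples, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $a:b=\{a,\dots,b\}$. Minkowski sum and difference are $\oplus$ and $\ominus$, and $\mathbb B_\omega$ is the open ball of radius $\omega$ about the origin. The gauge of a compact convex neighborhood $\mathbb S$ of the origin is $\|x\|_{\mathbb S}=\min\{\mu\ge0:x\in\mu\mathbb S\}$. For a nonnegative vector $b$, $|b|$ is the sum of its entries. The vector of ones is $\mathbf 1$, and $e_j$ is a coordinate vector. A *coupling set* is a compact convex set containing the origin.

**Definition 1.** A nonempty set $\mathbb Z$ is Robust Control Invariant (RCI) for $z^+=Az+Bu+w$, $u\in\mathbb U$, $w\in\mathbb W$, if each $z\in\mathbb Z$ admits $u\in\mathbb U$ with $\{Az+Bu\}\oplus\mathbb W\subseteq\mathbb Z$.

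## 2 Decentralized tube-based MPC with unknown couplings

For $i\in\mathcal M=1:M$, consider

$$\Sigma_i:\quad x_i(t+1)=A_{ii}x_i(t)+B_iu_i(t)+w_i(t),\qquad w_i(t)=\sum_{j\ne i}A_{ij}(t)x_j(t),\tag{1}$$

with constraints $x_i\in\mathbb X_i\subset\mathbb R^{n_i}$ and $u_i\in\mathbb U_i$. Subsystem $i$ starts at a time $t_i\ge0$, and $A_{ij}(t)=0$ for $t<\max\{t_i,t_j\}$. Its controller measures $x_i$ only. The setting of [1] is that of constant couplings and $t_i=0$.

**Assumption 1.** Each pair $(A_{ii},B_i)$ is controllable. The sets $\mathbb X_i$ and $\mathbb U_i$ are compact convex polytopes with the origin in their interiors. ∎

We write

$$\mathbb Y_i=\mathbb X_i\times\mathbb U_i=\{y:\phi_{i,r}^Ty\le1,\ r\in1:g_i\},\qquad \mathbb W_i(t)=\bigoplus_{j\ne i}A_{ij}(t)\mathbb X_j .$$

The next definition expresses the LP test of [1, Algorithm 1], with all its tuning parameters left free.

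**Definition 2.** A coupling set $\mathbb W$ is *admissible* for $\Sigma_i$ if there are $k\ge1$, $\alpha\in[0,1)$, $\omega>0$ and finitely many $k$-step trajectories of $z^+=A_{ii}z+B_iu$, one of them zero, with the following property. The convex hulls $\bar{\mathbb Z}^s$ of their states and $\bar{\mathbb U}^s$ of their inputs at time $s$ satisfy

$$\mathbb W\oplus\mathbb B_\omega\subseteq\bar{\mathbb Z}^0,\qquad \bar{\mathbb Z}^k\subseteq\alpha\bar{\mathbb Z}^0,\qquad (1-\alpha)^{-1}\bigoplus_{s=0}^{k-1}\big(\bar{\mathbb Z}^s\times\bar{\mathbb U}^s\big)\subset\operatorname{int}\mathbb Y_i.\tag{2}$$

**Definition 3.** A *tube* for a coupling set $\mathbb W$ is a compact convex set $\mathbb T=\mathbb Z\times\mathbb U_z\subset\operatorname{int}\mathbb Y_i$ containing the origin, together with $\omega>0$ and a map $\bar\kappa:\mathbb Z\to\mathbb U_z$, such that

$$\mathbb W\oplus\mathbb B_\omega\subseteq\mathbb Z,\qquad \{A_{ii}z+B_i\bar\kappa(z)\}\oplus\mathbb W\oplus\mathbb B_\omega\subseteq\mathbb Z\quad\forall z\in\mathbb Z.$$

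Every admissible set has a tube, namely the scaled sum in (2); see [3] and [1, Proposition 1]. Indeed, following convex combinations of the given trajectories moves any $z\in\mathbb Z$ into $(1-\alpha)^{-1}\big(\alpha\bar{\mathbb Z}^0\oplus\bigoplus_{s=1}^{k-1}\bar{\mathbb Z}^s\big)$, and adding $\bar{\mathbb Z}^0$ to this set gives $\mathbb Z$. By controllability, $\{0\}$ is admissible and has arbitrarily small tubes.

We split $x_i=\hat x_i+z_i$ and $u_i=v_i+u_{z,i}$, where

$$\hat x_i^+=A_{ii}\hat x_i+B_iv_i,\qquad z_i^+=A_{ii}z_i+B_iu_{z,i}+w_i.\tag{3}$$

At time $t$, the controller recovers $w_i(t-1)$ from (1). We allow $u_{z,i}$ to depend on these past values. In the next definition the index $i$ is omitted and time is counted from $t_i$.

**Definition 4.** A *compensator* for a family $\mathfrak W$ of coupling sets consists of a causal rule for $u_z$, a number $\lambda\in(0,1)$, a compact convex neighborhood $\mathbb E$ of the origin, and a compact convex set $\mathbb T=\mathbb Z\times\mathbb U_z\subset\operatorname{int}\mathbb Y$ containing the origin. It must have the following property. Whenever $t\ge0$, $\mu>0$ and $\mathbb W\in\mathfrak W$ satisfy

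$$\lambda^tz(0)\in\mu\mathbb E,\qquad \lambda^{t-1-s}w(s)\in\mu\mathbb W\quad\forall s\in0:t-1,\tag{4}$$

the rule is well defined up to time $t$ and $(z(t),u_z(t))\in\mu\mathbb T$.

The rule is told neither the shape $\mathbb W$ nor the scale $\mu$.

Given a compensator, set $\hat{\mathbb X}_i=\mathbb X_i\ominus\mathbb Z_i$ and $\mathbb V_i=\mathbb U_i\ominus\mathbb U_{z,i}$. At time $t$, the MPC-$i$ problem with horizon $N_i\ge1$ is

$$\begin{aligned}
\min_{\hat x(0),\,v(0:N_i-1)}\ &\sum_{k=0}^{N_i-1}\ell_i(\hat x(k),v(k))+V_{f_i}(\hat x(N_i))\\
\text{s.t.}\ \ &\hat x(k+1)=A_{ii}\hat x(k)+B_iv(k),\quad \hat x(k)\in\hat{\mathbb X}_i,\quad v(k)\in\mathbb V_i,\quad k\in0:N_i-1,\\
&\hat x(N_i)\in\hat{\mathbb X}_{f_i},\\
&x_i(t_i)-\hat x(0)\in\mathbb E_i\quad\text{if }t=t_i,\\
&\hat x(0)=A_{ii}\hat x_i(t-1)+B_iv_i(t-1)\quad\text{if }t>t_i .
\end{aligned}\tag{5}$$

The optimal $\hat x(0)$ and $v(0)$ define $\hat x_i(t)$ and $v_i(t)$.

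**Assumption 2.** The costs $\ell_i$ and $V_{f_i}$ are continuous, nonnegative and zero at the origin, and $\ell_i$ is bounded below by a $\mathcal K_\infty$ function of $\|(\hat x,v)\|$. The set $\hat{\mathbb X}_{f_i}\subseteq\hat{\mathbb X}_i$ is closed and contains the origin. Every $\hat x\in\hat{\mathbb X}_{f_i}$ admits $v\in\mathbb V_i$ with $\hat x^+\in\hat{\mathbb X}_{f_i}$ and $V_{f_i}(\hat x^+)-V_{f_i}(\hat x)\le-\ell_i(\hat x,v)$. ∎

This is the standard Assumption 4 of [1], with the usual regularity conditions made explicit. It always holds for a positive definite quadratic stage cost with $\hat{\mathbb X}_{f_i}=\{0\}$ and $V_{f_i}=0$. The remaining task is the following.

**Problem $\mathcal P$.** Using local data, construct a compensator for a family $\mathfrak W_i$ that is as large as possible. ∎

## 3 Decentralized synthesis of compensators

In Sections 3.1–3.3, Assumption 1 is in force and we omit the index $i$.

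### 3.1 Scaled tubes and announced couplings

Let $\mathbb T^c=\mathbb Z^c\times\mathbb U_z^c$ be a tube for $\mathbb W^c$, with data $\omega_c$ and $\bar\kappa^c$. Every $\lambda<1$ close enough to $1$ satisfies

$$(\lambda^{-1}-1)\mathbb Z^c\subseteq\mathbb B_{\omega_c}.\tag{6}$$

Given scales $b_c(t)\ge0$ and inputs $w^c(t)$, the controller can run the recursion

$$z^c(t)=Az^c(t-1)+Bu^c(t-1)+w^c(t-1),\qquad u^c(t)=b_c(t)\,\bar\kappa^c\big(z^c(t)/b_c(t)\big),\tag{7}$$

with $u^c(t)=0$ when $b_c(t)=0$. Lemma 1 in Appendix A shows that (7) is well defined in all our uses. The superscript $0$ is reserved for the announced coupling set.

**Proposition 1.** Let $\mathbb W^0$ have a tube $\mathbb T^0$, and let $\lambda$ satisfy (6). Use (7) with $z^0=z$, $w^0=w$, $u_z=u^0$ and

$$b_0(0)=\|z(0)\|_{\mathbb Z^0},\qquad b_0(t)=\min\{b\ge\lambda b_0(t-1):w(t-1)\in b\mathbb W^0\}.$$

This is a compensator for $\{\mathbb W^0\}$, with $\mathbb E=\mathbb Z^0$ and $\mathbb T=\mathbb T^0$. ∎

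### 3.2 Unannounced couplings of arbitrary shape

Let $\mathbb W^0$ have a tube $\mathbb T^0$. Choose $\varepsilon\in(0,1)$ such that

$$\mathbb T=(1+\varepsilon)\mathbb T^0\oplus\varepsilon\mathbb Y\subset\operatorname{int}\mathbb Y.\tag{8}$$

All sufficiently small $\varepsilon$ qualify. If nothing is announced, one can take $\mathbb W^0=\{0\}$, a small tube, and $\varepsilon=1/2$.

Choose $F$ such that $A_F=A+BF$ is nilpotent. Define

$$C_s=\max_{x\in\mathbb X}\|(A_F^sx,FA_F^sx)\|_{\mathbb Y},\qquad C=\sum_{s=0}^{n-1}C_s\ge1,\qquad H=n+\lceil gC\rceil,$$

$$\nu=1+\frac1H,\qquad \chi=\frac{\varepsilon}{1+\varepsilon},\qquad p=\frac{2+\ln((g+1)H)}{\ln(1+\varepsilon)},\qquad \Gamma=\frac{2p}{\chi}.\tag{9}$$

Since $n<g$, we have $\Gamma=O(\varepsilon^{-2}\ln(gC))$ with an absolute constant. Take $\lambda\in(0,1)$ satisfying (6) for $c=0$ and $\lambda^{-p}\le\nu$.

A *response* to $d\in\mathbb R^n$ is a state-input trajectory $(y_s)_{s\ge0}$ of $z^+=Az+Bu$ whose initial state is $d$ and for which $y_s=0$ when $s\ge H$. The algorithm assigns a response to part of each coupling term. The *load* $L_{r,\tau}$ records how much of constraint $r$ at time $\tau$ these responses have claimed.

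**Algorithm 1.** Set $z^0(0)=z(0)$, $b_0(0)=\|z(0)\|_{\mathbb Z^0}$, $u_z(0)=u^0(0)$ and $L=0$. At each $t\ge1$:

1. Minimize
$$\frac1p(\chi\rho)^p+\sum_{r=1}^{g}\sum_{s=0}^{H-1}\nu^{2s}(L_{r,t+s}+a_{r,s})^p\tag{10}$$
over $\rho\ge0$, $w^0\in\rho\mathbb W^0$, responses $y$ to $w(t-1)-w^0$, and $a_{r,s}\ge\max\{0,\phi_r^Ty_s\}$. Denote a minimizer by $(\rho_t,w^0(t-1),y^t,a^t)$.
2. Add $a^t_{r,s}$ to $L_{r,t+s}$ for all $r,s$. Set $b_0(t)=\max\{\lambda b_0(t-1),\rho_t\}$ and update (7) for $c=0$.
3. Let $u_z(t)$ be $u^0(t)$ plus the input component of $\sum_{k=1}^ty^k_{t-k}$.

Problem (10) is convex. Only the last $H$ responses and the next $H$ loads of each constraint need to be stored.

**Proposition 2.** Algorithm 1 is a compensator for $\{\mathbb W^0\oplus\Gamma^{-1}\mathbb W:\mathbb W\text{ admissible}\}$, with $\mathbb E=\mathbb Z^0$ and $\mathbb T$ as in (8). ∎

### 3.3 Couplings from a finite list

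Let $\mathbb W^1,\dots,\mathbb W^K$, with $K\ge2$, have tubes $\mathbb T^1,\dots,\mathbb T^K$. Let $\lambda$ satisfy (6) for every $c\in1:K$. Define $\Gamma_K$ as the unique solution larger than $2$ of

$$\Gamma_K=2+\ln K+2\ln\Gamma_K.\tag{11}$$

Then $\Gamma_K=\ln K+2\ln\ln K+O(1)$; for instance, $\Gamma_{1000}<14.3$. Set

$$\mathbb Z=\operatorname{conv}\bigcup_c\mathbb Z^c,\qquad \mathbb U_z=\operatorname{conv}\bigcup_c\mathbb U^c_z,\qquad \mathbb E=\frac1{K\Gamma_K}\bigoplus_c\mathbb Z^c.\tag{12}$$

Let $P\subseteq\mathbb R_+^K$ be nonempty, closed, convex and upward closed, and let $b$ be zero or strictly positive. If $b>0$, let $a$ minimize $\sum_c\big(a_c\ln(a_c/b_c)-a_c\big)$ over $P$. If $b=0$, let $a$ minimize $|a|$ over $P$. Define

$$\mathcal U(b,P)=a+\frac{|a|-|b|}{K(\Gamma_K-1)}\mathbf 1.\tag{13}$$

We apply this update to the sets $P(w)=\{a\ge0:w\in\bigoplus_ca_c\mathbb W^c\}$. They are closed, convex and upward closed because each $\mathbb W^c$ is a coupling set.

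**Algorithm 2.** Set $b_c(0)=\|z(0)\|_{\mathbb E}/(K\Gamma_K)$, and split $z(0)=\sum_cz^c(0)$ with $z^c(0)\in b_c(0)\mathbb Z^c$. Apply $u_z=\sum_cu^c$ at all times. At each $t\ge1$:

1. Set $b(t)=\mathcal U\big(\lambda b(t-1),P(w(t-1))\big)$.
2. Split $w(t-1)=\sum_cw^c(t-1)$ with $w^c(t-1)\in b_c(t)\mathbb W^c$.
3. Update (7) for $c\in1:K$.

**Proposition 3.** Algorithm 2, with the sets (12), is a compensator for $\{\Gamma_K^{-1}\bigoplus_c\theta_c\mathbb W^c:\theta\ge0,\ |\theta|=1\}$. ∎

### 3.4 Properties of the closed-loop system

Each subsystem independently chooses one of the following designs.

| Design | Information about predecessors | Family $\mathfrak W_i$ |
|---|---|---|
| (a) Proposition 1 | announced set $\mathbb W_i^0$ with a tube | $\mathbb W_i^0$ |
| (b) Algorithm 1 | announced set $\mathbb W_i^0$ with a tube, possibly $\{0\}$ | $\mathbb W_i^0\oplus\Gamma_i^{-1}\mathbb W$ for every admissible $\mathbb W$, with $\Gamma_i$ from (9) |
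| (c) Algorithm 2 | $K_i$ listed sets, each with a tube | $\Gamma_{K_i}^{-1}\bigoplus_c\theta_c\mathbb W_i^c$ for every $\theta\ge0$ with $\sum_c\theta_c=1$ |

**Assumption 3.** For each $i$ and $t\ge t_i$ there is $\mathbb W\in\mathfrak W_i$ such that $\lambda_i^{(t-s)/2}\mathbb W_i(s)\subseteq\mathbb W$ for all $s\in t_i:t$. ∎

For constant couplings, this only says that $\mathbb W_i$ is contained in some member of $\mathfrak W_i$.

**Definition 5.** The feasibility region $\mathbb X_i^N$ consists of the states $x_i(t_i)$ for which (5) is feasible at $t=t_i$. We put $\mathbb X^N=\prod_i\mathbb X_i^N$.

Fix $\sigma\in(0,1)$ such that $\sigma\ge\sqrt{\lambda_i}$ and $\mathbb T_i\subseteq\sigma\mathbb Y_i$ for all $i$. The controllers do not use this number.

**Theorem 1.** Let Assumptions 1–3 hold, and let each subsystem use (5) together with design (a), (b) or (c). Suppose that $x_i(t_i)\in\mathbb X_i^N$ for all $i$. Then:

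1. All on-line problems are solvable, and $(x_i(t),u_i(t))\in\mathbb X_i\times\mathbb U_i$ for all $t\ge t_i$.
2. All states and inputs converge to zero.
3. One has $\mathbb E_i\subseteq\mathbb X_i^N$. If $x_j(t_j)\in\mathbb E_j$ for all $j$, then
$$\|(x_i(t),u_i(t))\|_{\mathbb Y_i}\le\max_{j:\,t_j\le t}\sigma^{t-t_j}\|x_j(t_j)\|_{\mathbb E_j},\qquad t\ge t_i.$$

In particular, if all $t_i=0$ and the controllers are initialized as prescribed, the origin of the plant is asymptotically stable, with region of attraction $\mathbb X^N$. ∎

Propositions 1–3 and Theorem 1 are proved in Appendix A.

**Remark 1.** Under the hypotheses of [1, Theorem 1], design (a) yields its conclusions with the same region $\mathbb X^N$. The controller differs from that of [1] in having memory, and in optimizing the nominal initial state only once.

Design (b) applies under the same hypotheses, and it also covers unannounced couplings. To compare regions, suppose $\mathbb T^0\subseteq\gamma\mathbb Y$ with $\gamma<1$, and $\delta=2\varepsilon/(1-\gamma)<1$. Then

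$$(1-\delta)(\mathbb Y\ominus\mathbb T^0)\oplus\mathbb T\subseteq\big(1-\delta+(\delta+\varepsilon)\gamma+\varepsilon\big)\mathbb Y\subseteq\mathbb Y.$$

Scale the terminal set by $1-\delta$ and rescale the arguments of the costs accordingly. The region of design (b) then contains $1-\delta$ times the region of [1].

**Remark 2.** Unlike the ancillary problem in [1], the problems in Algorithms 1 and 2 are nonlinear convex programs. The constants in (9) are large and have not been optimized. For short lists, design (a) applied to $K^{-1}\bigoplus_c\mathbb W^c$, with tube $K^{-1}\bigoplus_c\mathbb T^c$, gives the factor $K$. This is smaller than $\Gamma_K$ only for $K\le8$.

## 4 Plug-and-play operations

### 4.1 Plugging in during operation

A new subsystem may start at any time from any state in its feasibility region. Its successors keep their controllers and need not be notified, provided Assumption 3 holds. That assumption acts as a rating of the installation, and the controllers never evaluate it. If links are only added, the sets $\mathbb W_i(t)$ increase. It then suffices that the final coupling sets lie in members of the families $\mathfrak W_i$, whatever the order and timing of the additions.

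For example, suppose that a device of type $c$ contributes the coupling set $\mathbb D^c$, and that the LP of [1] accepts $\bar m_c$ such devices. Design (c) with $\mathbb W^c=\bar m_c\mathbb D^c$ accepts every population of $m_c$ devices of each type with $\sum_cm_c/\bar m_c\le1/\Gamma_K$.

### 4.2 Unplugging during operation

Removing links preserves Assumption 3, and the capacity they occupied is released exponentially fast. In the preceding example, a device last connected $\Delta$ steps ago counts as $\lambda^{\Delta/2}$ devices. Links may therefore change infinitely often.

## 5 Examples

We now show that the logarithmic factors cannot be removed. In this section a controller is any deterministic causal rule. It may be nonlinear, time-varying and of unlimited memory. It knows the subsystem and the list of sets, but it is not told which set applies.

**Definition 6.** Let $\Sigma$ satisfy Assumption 1, and let $\mathbb W^1,\dots,\mathbb W^K$ be such that $\gamma\mathbb W^c$ is admissible for all $c$ and all $\gamma\in(0,1)$. These data are *$h$-hard* if both of the following hold for every $\gamma>1/h$.

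- **(H1) Constant coupling.** For every decentralized controller of $\Sigma$, there are a predecessor and a constant coupling, with coupling set $\gamma\mathbb W^c$ for some $c$, under which $\Sigma$ starts at zero and violates its constraints. The predecessor satisfies Assumption 1, uses design (a), and starts in its feasibility region.
- **(H2) Small initial states.** For every $\delta>0$ there is $M$ such that every controller of $M$ copies of $\Sigma$, even a centralized one, violates the constraints for some initial state with $\max_i\|x_i(0)\|_{\mathbb X}\le\delta$ and some time-varying couplings. These satisfy $\mathbb W_i(t)\subseteq\gamma\mathbb W^{c_i}$, with $c_i$ independent of $t$.

For $h$-hard data, either property rules out Theorem 1 with a factor smaller than $h$, whatever controller is used. To see this, apply the theorem to the admissible sets $\gamma_0\mathbb W^c$ with $\gamma_0$ close to $1$.

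### 5.1 A routing system

Take a finite set $\mathcal V$ of *ports* and an integer $d\ge1$. Port $v$ has $k_v\ge1$ *branches*. Its states are $\xi_v^0\in\mathbb R$ and $\xi_v^1,\dots,\xi_v^{2d}\in\mathbb R^{k_v}$. Its inputs are $u_v^0\in\mathbb R$ and a vector $u_v$ in the subspace of $\mathbb R^{k_v}$ where the entries sum to zero. The dynamics are

$$(\xi_v^0)^+=u_v^0+w_v,\qquad(\xi_v^1)^+=\frac{\xi_v^0}{k_v}\mathbf 1+u_v,\qquad(\xi_v^{q+1})^+=\xi_v^q,\quad q\in1:2d-1.\tag{14}$$

Separating each vector into its mean and its zero-sum part decomposes (14) into delay lines, each with its own input. The system is therefore controllable.

The constraints are $\|u\|_\infty\le1$ and $\|x\|_{\mathbb X}=\max\{\|x\|_\infty,Q(x)\}\le1$. The set $\mathbb W^c$ is the unit box in the coordinates $\xi_v^0$ with $v\in\mathcal V_c$, and $e_v$ is the coordinate vector of $\xi^0_v$. We use two choices of $Q$ and $\mathcal V_c$.

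**Example 1.** Let $d=K$. The ports are the nonempty subsets $v\subseteq1:K$, and the branches of $v$ are its elements. Put

$$\mathcal V_c=\{v:c\in v\},\qquad Q(x)=\sum_{c=1}^K\ \max_{v\ni c,\ q\ge1}|\xi^q_{v,c}|.$$

**Example 2.** The ports are the internal nodes of a complete binary tree of depth $d$, and the branches of a port are its two children. The index $c$ runs over root-to-leaf paths, and $\mathcal V_c$ consists of the ports on $c$. Put

$$Q(x)=\max_{\text{paths }(v_0,\dots,v_d)}\ \max_{k\in0:d-1}\ \sum_{j=0}^{d-1}\big|\xi^{\,d+k-j}_{v_j,v_{j+1}}\big|.$$

### 5.2 Worst-case optimality of the factors

**Theorem 2.**

1. For $K\ge2$, Example 1 is $h$-hard with $h=\sum_{j=1}^K1/j>\ln K$.
2. In Example 1, a subset of $\mathbb X$ that is RCI for every $\gamma\mathbb W^c$ exists only if $\gamma\le1/K$. Every linear controller, including a dynamic or time-varying one, fails as in (H1) when $\gamma>2/(K+1)$.
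3. For $d\ge3$, Example 2 is $d/2$-hard, and $\ln(gC)=O(d)$ for $F=0$. ∎

The proof is in Appendix B. By Theorems 1 and 2, the best factor valid for all subsystems and all lists of length $K$ is $(1+o(1))\ln K$. When nothing is announced, the order $\ln(gC)$ of design (b) cannot be improved uniformly over subsystems.

**Remark 3.** One invariant set cannot certify the guarantee of design (b) either. Consider the $n$-state delay line $x_1^+=u+w_1$, $x_{q+1}^+=x_q+w_{q+1}$, with unit box constraints. Each segment $\gamma[-e_q,e_q]$ is admissible for $\gamma<1$, using zero inputs. Here $g=2n+2$ and $C=n$, so (9) gives $\Gamma=O(\ln n)$ for $\varepsilon=1/2$. On the other hand, applying $\pm\gamma e_1,\dots,\pm\gamma e_n$ in succession, with suitable signs, forces $|x_n|\ge n\gamma$. A common RCI set in $\mathbb X$ therefore requires $\gamma\le1/n$.

## 6 Conclusions

For constrained linear networks with measured local states, the stability and constraint guarantees of [1] extend to unannounced, time-varying couplings that satisfy a logarithmic margin. For finite lists, the worst-case margin is determined up to lower-order terms. Without a list, it is determined in order for a fixed reserve. We have not determined the best dependence on $\varepsilon$, or whether the dependence on $C$ can be removed. Output feedback is also left open.

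## A Proof of Theorem 1

We begin with three lemmas and the proofs of the propositions.

**Lemma 1.** Assume (6). If $z^c(0)\in b_c(0)\mathbb Z^c$, and if $b_c(k)\ge\lambda b_c(k-1)$ and $w^c(k-1)\in b_c(k)\mathbb W^c$ for $k\in1:t$, then (7) is well defined up to time $t$ and $(z^c(t),u^c(t))\in b_c(t)\mathbb T^c$.

*Proof.* Omit $c$. It suffices to show that $z\in b\mathbb Z$, $b'\ge\lambda b$ and $w\in b'\mathbb W$ imply $z^+\in b'\mathbb Z$. If $b=0$, then $z^+=w\in b'\mathbb Z$.

Otherwise, put $f=A(z/b)+B\bar\kappa(z/b)$. Then $f\in\mathbb Z$, so (6) gives $f/\lambda-f\in\mathbb B_\omega$. By Definition 3, both $f/\lambda+w/b'$ and $w/b'$ belong to $\mathbb Z$. Their convex combination with weights $\lambda b/b'$ and $1-\lambda b/b'$ equals $(bf+w)/b'=z^+/b'$. □

The next lemma explains why one horizon $H$ serves all admissible sets, whatever their parameters $k$ and $\alpha$.

**Lemma 2.** If $\mathbb W$ is admissible, there are numbers $\beta_{r,s}\ge0$ with $\sum_{s=0}^{H-1}\beta_{r,s}\le2$ for every $r$, such that each $d\in\mathbb W$ has a response satisfying $\phi_r^Ty_s\le\beta_{r,s}$ for all $r\in1:g$ and $s\in0:H-1$.

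*Proof.* Use the data in (2). For $j\ge0$ and $s\in0:k-1$, put $\mathbb G^{jk+s}=\alpha^j(\bar{\mathbb Z}^s\times\bar{\mathbb U}^s)$, with $\alpha^0=1$. From any $d\in\bar{\mathbb Z}^0$, a convex combination of the given trajectories reaches $\alpha\bar{\mathbb Z}^0$ in $k$ steps. Repeating this at the scales $\alpha,\alpha^2,\dots$ gives an infinite trajectory with $y_s\in\mathbb G^s$ for all $s$.

Let $\eta_{r,s}=\max_{y\in\mathbb G^s}\phi_r^Ty\ge0$. Support functions add under Minkowski sums, so (2) gives $\sum_s\eta_{r,s}\le1$. Hence $\sum_s\max_r\eta_{r,s}\le g$, and some $s_0\in0:\lceil gC\rceil-1$ has $\max_r\eta_{r,s_0}\le1/C$. The index $s_0$ does not depend on $d$, and the state at time $s_0$ lies in $C^{-1}\mathbb X$.

From time $s_0$ onward, use the feedback $F$ instead. The trajectory then vanishes from time $s_0+n\le H$. Take $\beta_{r,s}=\eta_{r,s}$ for $s<s_0$, take $\beta_{r,s}=C_{s-s_0}/C$ for $s_0\le s<s_0+n$, and take $\beta_{r,s}=0$ afterward. □

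**Lemma 3.** Let $P_1,\dots,P_t\subseteq\mathbb R^K_+$ be closed, convex and upward closed. Suppose that they contain a common point $\theta$ with $T=|\theta|>0$. Let $b^0\ge0$ have equal entries and $|b^0|\le T$, and let $b^k=\mathcal U(b^{k-1},P_k)$. Then $b^k\in P_k$, $b^k\ge b^{k-1}$ and $|b^t|\le\Gamma_KT$.

*Proof.* Write $\Gamma=\Gamma_K$, and consider one update $b\to a\to b^+$. The minimum defining $a$ exists by coercivity. We have $a\ge b$. Indeed, if $a_c<b_c$, raising $a_c$ to $b_c$ would preserve feasibility and lower the cost. By (13),

$$b^+=a+\frac{|b^+|-|b|}{K\Gamma}\mathbf 1,\qquad |b^+|-|a|=\frac{|b^+|-|b|}{\Gamma}.\tag{15}$$

Thus $b^+\ge a\ge b$ and $b^+$ is feasible. Moreover, the floor $b_c\ge|b|/(K\Gamma)$ holds initially and is preserved. In particular, each iterate is zero or strictly positive.

For $b>0$ and $S\ge0$, define

$$G(b)=\sum_c\theta_c\ln\frac{K\Gamma b_c}{|b|},\qquad \psi(S)=\int_0^S\max\{0,1-T/s\}\,ds,$$

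and put $G(0)=0$. The floor gives $0\le G(b^k)\le T\ln(K\Gamma)$. We claim that every iterate satisfies

$$\psi(|b|)\le G(b)+|b|/\Gamma.\tag{16}$$

This holds initially because $\psi(|b^0|)=0$.

Suppose first that $|a|\le T$, which is always the case when $b=0$. Since $\psi$ is $1$-Lipschitz and $\psi(|a|)=0$, (15) gives $\psi(|b^+|)\le|b^+|/\Gamma$. So (16) holds for $b^+$.

Suppose now that $|a|>T$. First-order optimality, followed by the log-sum inequality, gives

$$\sum_c\theta_c\ln\frac{a_c}{b_c}\ge\sum_ca_c\ln\frac{a_c}{b_c}\ge|a|\ln\frac{|a|}{|b|}.$$

Consequently,

$$G(a)-G(b)\ge\int_{|b|}^{|a|}\frac{|a|-T}{s}\,ds\ge\psi(|a|)-\psi(|b|).$$

Since $b^+\ge a$, we also have

$$G(b^+)-G(a)\ge-T\ln\frac{|b^+|}{|a|}=\psi(|b^+|)-\psi(|a|)-(|b^+|-|a|).$$

Adding the last two inequalities and using (15) proves (16) for $b^+$.

Finally, let $x=|b^t|/T$. If $x>\Gamma$, then (16) yields

$$(1-1/\Gamma)x-1-\ln x\le\ln(K\Gamma).$$

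The left side is strictly increasing on $[\Gamma,\infty)$ because $\Gamma>2$. By (11), it equals the right side at $x=\Gamma$. This is a contradiction. □

**Proof of Proposition 1.** Assume (4). By induction on $k\le t$, the minimum defining $b_0(k)$ exists and $b_0(k)\le\mu\lambda^{k-t}$. Lemma 1 gives the claim. □

**Proof of Proposition 2.** Problem (10) is feasible by controllability. Its sublevel sets are compact, because bounds on $\rho$ and $a$ bound $w^0$ and $y$. A minimizer therefore exists. By linearity,

$$(z(t),u_z(t))=(z^0(t),u^0(t))+\sum_{k=1}^ty^k_{t-k}.\tag{17}$$

Assume (4) for $\mathbb W^0\oplus\Gamma^{-1}\mathbb W$, with $\mathbb W$ admissible. The case $t=0$ is immediate, so let $t\ge1$. Put $\mu_k=\mu\lambda^{k-t}$. Then $w(k-1)\in\mu_k\mathbb W^0\oplus(\mu_k/\Gamma)\mathbb W$ for $k\in1:t$. By Lemma 2, the problem at time $k$ has a feasible point with

$$\rho=\mu_k,\qquad a_{r,s}=a^{*k}_{r,s}:=\mu_k\beta_{r,s}/\Gamma.$$

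Regard $a^k$ and $a^{*k}$ as arrays indexed by $(r,\tau)$, where $\tau=k+s$, and extend them by zero. Define

$$L^k=\sum_{j=1}^ka^j,\qquad L^*=\sum_{k=1}^ta^{*k},\qquad \Phi(L)=\sum_{r,\tau}\nu^{2(\tau-t)}L_{r,\tau}^p,\qquad J_k(\rho)=\nu^{2(k-t)}(\chi\rho)^p.$$

Up to a positive factor and an additive constant, the cost at time $k$ is $\Phi(L^{k-1}+a)+J_k(\rho)/p$. Therefore

$$\begin{aligned}
\Phi(L^k)-\Phi(L^{k-1})+\tfrac1pJ_k(\rho_k)
&\le\langle\nabla\Phi(L^k),a^k\rangle+\tfrac1pJ_k(\rho_k)\\
&\le\langle\nabla\Phi(L^k),a^{*k}\rangle+\tfrac1pJ_k(\mu_k)\\
&\le\langle\nabla\Phi(L^t),a^{*k}\rangle+\tfrac1pJ_k(\mu_k).
\end{aligned}$$

The first line uses convexity of $\Phi$. The second uses first-order optimality and convexity of $J_k$. The third uses $0\le L^k\le L^t$ and $a^{*k}\ge0$.

Young's inequality gives $\langle\nabla\Phi(L^t),L^*\rangle\le(1-1/p)\Phi(L^t)+\Phi(pL^*)/p$. Summing over $k$ and multiplying by $p$, we obtain

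$$\Phi(L^t)+\sum_{k=1}^tJ_k(\rho_k)\le\Phi(pL^*)+\sum_{k=1}^tJ_k(\mu_k).\tag{18}$$

An entry $L^*_{r,\tau}$ can be nonzero only if $\tau=t+H-1-j$ for some $j\ge0$. Only times $k\ge t-j$ contribute to it, and each contributes a different $\beta_{r,s}$. Hence

$$pL^*_{r,\tau}\le2p\mu\lambda^{-j}/\Gamma=\chi\mu\lambda^{-j}.$$

Since $\lambda^{-p}\le\nu$, the right side of (18) is at most

$$(\chi\mu)^p(g\nu^{2H-2}+1)\sum_{j\ge0}\nu^{-j}\le(\chi\mu)^p(g+1)H\nu^{2H-1}\le(\chi\mu)^pe^2(g+1)H=(\varepsilon\mu)^p,$$

where the last equality follows from (9). Looking at single terms on the left side of (18), we conclude that

$$L^t_{r,t}\le\varepsilon\mu\quad\forall r,\qquad \rho_t\le(1+\varepsilon)\mu.$$

The first bound places the sum in (17) in $\varepsilon\mu\mathbb Y$. Condition (4) for $(t,\mu)$ implies (4) for $(k,\mu_k)$, so the second bound gives $\rho_k\le(1+\varepsilon)\mu_k$ for all $k\in1:t$. Together with $b_0(0)\le\mu_0$, this yields $b_0(t)\le(1+\varepsilon)\mu$. Lemma 1 and (17) now give $(z(t),u_z(t))\in\mu\mathbb T$. □

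**Proof of Proposition 3.** The product $\mathbb Z\times\mathbb U_z$ in (12) lies in $\operatorname{int}\mathbb Y$ by convexity. Assume (4) for $\Gamma_K^{-1}\bigoplus_c\theta_c\mathbb W^c$. The sets $P_k=\lambda^{t-k}P(w(k-1))$, $k\in1:t$, all contain $\mu\theta/\Gamma_K$.

The update (13) commutes with positive scaling of $(b,P)$. The vectors $b^k=\lambda^{t-k}b(k)$ therefore satisfy $b^k=\mathcal U(b^{k-1},P_k)$. Also, $b^0$ has equal entries and $|b^0|\le\mu/\Gamma_K$. Lemma 3 shows that the splittings in Algorithm 2 exist, that Lemma 1 applies to every $c$, and that $|b(t)|\le\mu$. By linearity and convexity,

$$(z(t),u_z(t))=\sum_c(z^c(t),u^c(t))\in\bigoplus_cb_c(t)\mathbb T^c\subseteq\mu\mathbb T.\qquad\square$$

**Proof of Theorem 1.** After time $t_i$, problem (5) does not depend on the couplings. Shift an optimal sequence and append the terminal input of Assumption 2. This gives a feasible sequence at the next time, whose cost is smaller by at least $\ell_i(\hat x_i(t),v_i(t))$. Hence (5) remains feasible, the stage costs are summable, and $(\hat x_i(t),v_i(t))\to0$.

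Put $\zeta_i=\|z_i(t_i)\|_{\mathbb E_i}\le1$, and define

$$R(t)=\max_{j:\,t_j\le t}\|(x_j(t),u_j(t))\|_{\mathbb Y_j},\qquad \mu_i(t)=\max\Big\{\sigma^{t-t_i}\zeta_i,\ \max_{t_i\le s<t}\sigma^{t-1-s}R(s)\Big\},$$

where an empty maximum is zero.

Suppose that the closed loop is defined before time $t$. By (1), $w_i(s)\in R(s)\mathbb W_i(s)$ for $t_i\le s<t$. If $t>t_i$, Assumption 3 at time $t-1$ provides one set $\mathbb W\in\mathfrak W_i$ such that

$$\lambda_i^{t-1-s}w_i(s)\in\lambda_i^{(t-1-s)/2}R(s)\mathbb W\subseteq\mu_i(t)\mathbb W,\qquad t_i\le s<t.$$

We also have $\lambda_i^{t-t_i}z_i(t_i)\in\mu_i(t)\mathbb E_i$. Thus (4) holds for every $\mu>\mu_i(t)$. By Propositions 1–3, the inputs at time $t$ are defined, and letting $\mu$ decrease to $\mu_i(t)$ gives

$$(z_i(t),u_{z,i}(t))\in\mu_i(t)\mathbb T_i\subseteq\sigma\mu_i(t)\mathbb Y_i.\tag{19}$$

By induction, the closed loop is defined and satisfies (19) at all times.

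**Step 1: constraint satisfaction.** If $R(s)\le1$ for all $s<t$, then $\mu_i(t)\le1$. By (19), $(x_i(t),u_i(t))\in(\hat{\mathbb X}_i\times\mathbb V_i)\oplus\mathbb T_i\subseteq\mathbb Y_i$. Hence $R(t)\le1$, and statement 1 follows by induction.

**Step 2: convergence.** Let $\bar R=\limsup_tR(t)\le1$. In $\mu_i(t)$, the terms with $s$ below any fixed time tend to zero. Therefore $\limsup_t\mu_i(t)\le\bar R$. Since the nominal variables tend to zero, (19) gives $\bar R\le\sigma\bar R$. So $\bar R=0$.

**Step 3: stability.** If $x_i(t_i)\in\mathbb E_i$, the zero sequence is feasible in (5), and it is the only sequence of zero cost. Thus $\mathbb E_i\subseteq\mathbb X_i^N$, and the nominal variables of subsystem $i$ vanish at all times.

Suppose this holds for every $i$, and put $D(t)=\max_{j:t_j\le t}\sigma^{t-t_j}\zeta_j$. By (19),

$$R(t)\le\max\Big\{\sigma D(t),\ \max_{s<t}\sigma^{t-s}R(s)\Big\}.$$

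Since $\sigma^{t-s}D(s)\le D(t)$, induction gives $R(t)\le D(t)$. This is statement 3. □

## B Proof of Theorem 2

**Step 1: admissibility.** Fix $c$ and choose a branch $\pi(v)$ at each port. For $v\in\mathcal V_c$, choose $\pi(v)=c$ in Example 1, and the child that is not on the path $c$ in Example 2. At the other ports the choice is arbitrary. The linear feedback

$$u_v^0=0,\qquad u_v=\xi_v^0\,(e_{\pi(v)}-\mathbf 1/k_v)$$

makes (14) nilpotent.

Start at zero and apply disturbances in $\mathbb W^c$. All state and input entries have modulus at most one. For $q\ge1$, only the entries $\xi^q_{v,\pi(v)}$ with $v\in\mathcal V_c$ can be nonzero. Hence $Q(x)\le1$. In Example 1 this is because only the term with index $c$ contributes. In Example 2 it is because any path leaves $c$ at most once.

The reachable state and input sets are thus contained in $\mathbb X$ and $\mathbb U$. For $\gamma<1$, let $\bar{\mathbb Z}^0$ be $\gamma\mathbb W^c$ plus a sufficiently small full-dimensional box centered at zero. The closed-loop trajectories from its vertices and from zero satisfy (2) with $k=n$ and $\alpha=0$.

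**Step 2: forcing a large state.** Let $h=\sum_{j\le K}1/j$ in Example 1, and $h=d/2$ in Example 2. Fix a controller, its history up to a time $t_0$, and $a>0$. We construct $c$ and disturbances $w(t_0),\dots,w(t_0+d-1)\in a\mathbb W^c$ such that

$$\|x(t)\|_{\mathbb X}\ge ha\qquad\forall t\in(t_0+d+1):(t_0+2d).\tag{20}$$

Start with $v_0=1:K$ in Example 1, and with the root in Example 2. At time $t_0+j$, for $j\in0:d-1$, apply $w=\pm ae_{v_j}$, with the sign of $u^0_{v_j}(t_0+j)$ (either sign if it is zero). Then $|\xi^0_{v_j}(t_0+j+1)|\ge a$.

The entries of $\xi^1_{v_j}(t_0+j+2)$ sum to $\xi^0_{v_j}(t_0+j+1)$. Some branch $c_j$ therefore carries an entry of modulus at least $a/k_{v_j}$. This branch is determined by the state and input at time $t_0+j+1$, so it is known before $w(t_0+j+1)$ is chosen. Put $v_{j+1}=v_j\setminus\{c_j\}$ in Example 1, and $v_{j+1}=c_j$ in Example 2.

All ports used belong to one set $\mathcal V_c$. Take $c=c_{K-1}$ in Example 1, and the path $c=(v_0,\dots,v_d)$ in Example 2.

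At time $t_0+d+1+k$, with $k\in0:d-1$, the entry selected in round $j$ is at stage $d+k-j$. Later inputs and later disturbances at the ports do not affect it. In Example 1, the branches $c_j$ are distinct and $k_{v_j}=K-j$. In Example 2, the selected entries lie along one path and $k_{v_j}=2$. In both cases $Q(x)\ge ha$, which proves (20).

**Step 3: property (H1).** Choose $a\in(1/h,\gamma)$, and apply Step 2 with $t_0=0$ and $x(0)=0$. As predecessor, take the delay line

$$(\zeta^q)^+=\zeta^{q+1}\quad(q\in1:d-1),\qquad(\zeta^d)^+=\tilde u,\qquad \zeta^q\in\mathbb R^{\mathcal V},$$

with unit box constraints. Couple it by $w_v=\gamma\zeta_v^1$ for $v\in\mathcal V_c$, and $w_v=0$ otherwise. This coupling is constant, and its coupling set is $\gamma\mathbb W^c$.

The initial state $\zeta_v^q=w_v(q-1)/\gamma$ reproduces the $d$ disturbances of Step 2, whatever $\tilde u$ is. Its free motion stays in $a/\gamma$ times the unit box and reaches zero in $d$ steps. It therefore lies in the feasibility region of design (a) with $\mathbb W^0=\{0\}$, a sufficiently small tube, and horizon $d$. By (20), $\|x(d+1)\|_{\mathbb X}\ge ha>1$.

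**Step 4: property (H2).** Start all copies at zero, except that one entry of one vector $\xi^1_v$ of the first copy equals $\delta$. Put $\tau_i=(i-1)(d+1)$ and $\delta_i=\delta(\gamma h)^{i-1}$. We arrange that

$$\|x_i(t)\|_{\mathbb X}\ge\delta_i\qquad\forall t\in\tau_i:\tau_i+d-1.$$

This holds for $i=1$, because the initial entry travels along its delay line.

Suppose it holds for $i$. At each time in this window, choose a vector $\eta(t)$ with $|\eta(t)^Tx|\le1$ on $\mathbb X$ and $\eta(t)^Tx_i(t)=\|x_i(t)\|_{\mathbb X}$. Let $w(t)$ be the disturbance that Step 2 prescribes for copy $i+1$, with $t_0=\tau_i$ and $a=\gamma\delta_i$. Set

$$A_{i+1,i}(t)=\frac{w(t)\,\eta(t)^T}{\|x_i(t)\|_{\mathbb X}}$$

in this window, and set all other couplings into copy $i+1$ to zero. Then $A_{i+1,i}(t)x_i(t)=w(t)$, and $A_{i+1,i}(t)\mathbb X\subseteq\gamma\mathbb W^c$ for the single index $c$ given by Step 2. Inequality (20) proves the claim for $i+1$.

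Since the controller is deterministic, this construction defines a fixed sequence of coupling matrices. Any $M$ with $\delta_M>1$ gives (H2). Statement 1 and the hardness claim in statement 3 follow.

**Step 5: common invariant sets and linear controllers.** In Example 1, suppose that $\mathbb Z\subseteq\mathbb X$ is RCI for every $\gamma\mathbb W^c$, and start in $\mathbb Z$. For $c=1,\dots,K$ in succession, apply an input that preserves $\mathbb Z$ against $\gamma\mathbb W^c$, together with the disturbance $\pm\gamma e_{\{c\}}$, signed as in Step 2. After one further step within $\mathbb Z$, we have $Q(x)\ge K\gamma$. Hence $\gamma\le1/K$.

Now let the controller be linear, and let $x(0)=0$. Then $u(0)=0$, and the vectors $\xi_v^1(2)$ depend linearly on $w(0)$. Let $m_{v,c}$ be the coefficient of $w_v(0)$ in $\xi^1_{v,c}(2)$. By (14), $\sum_{c\in v}m_{v,c}=1$.

Fix $c$ and take $w(0)=a\sum_{c'=1}^K\pm e_{\{c,c'\}}\in a\mathbb W^c$, with independent uniform signs. Conditioning on one sign and applying Jensen's inequality shows that $|\xi^1_{\{c,c'\},c'}(2)|$ has mean at least $a|m_{\{c,c'\},c'}|$. Moreover,

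$$\frac1K\sum_{c,c'}|m_{\{c,c'\},c'}|\ge\frac1K\left(K+\binom K2\right)=\frac{K+1}2.$$

Some $c$ and some choice of signs therefore give $Q(x(2))\ge a(K+1)/2$. Take $a\in(2/(K+1),\gamma)$ and generate this disturbance with the predecessor of Step 3. This proves statement 2.

**Step 6: the size of Example 2.** The system has $n=(2^d-1)(4d+1)$ states and $2(2^d-1)$ inputs. The constraint $Q(x)\le1$ consists of $d4^d$ linear inequalities, so $g=O(d4^d)$. The matrix $A$ does not increase $\|\cdot\|_\infty$, and $A^{2d+1}=0$. Since $\|x\|_\infty\le\|x\|_{\mathbb X}\le d\|x\|_\infty$, the choice $F=0$ gives $C\le d(2d+1)$. Hence $\ln(gC)=O(d)$. □
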